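# Information capacity proportional to bandwidth in a band-limited nonlinear fiber at low power density

Claude

*Autonomous unpublished manuscript*

**The standard estimates of the capacity of an optical fiber, beginning with that of Mitra and Stark, contain a nonlinear noise that grows with the logarithm of the number of wavelength channels. They predict a spectral efficiency that tends to zero as the optical band is widened, however the power is chosen. Here we prove that this is not a limit on communication. We treat the nonlinear Schrödinger and Manakov equations without perturbative approximation, with constant nonzero dispersion, lumped amplifier noise and a field confined to a fully loaded spectral window. Every channel away from the edges of the window obeys a rate bound whose nonlinear power scale does not depend on the number of channels. For a fixed link, and sufficiently small fixed signal and noise densities with the signal the larger, the capacity is therefore proportional to the bandwidth, with no cooperation between channels. We also locate the discrepancy, for one polarisation and noise added at the receiver. When the number of channels grows and the nonlinearity weakens so as to keep the Mitra–Stark power scale fixed, the second-moment bound converges to the Mitra–Stark curve, while the mutual information converges to Shannon's linear one.**

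In Shannon's theory [1] the capacity of a linear channel is a bandwidth multiplied by a spectral efficiency. At fixed signal and noise densities, doubling the band doubles the capacity. It is not evident that this survives in an optical fiber. The Kerr nonlinearity couples every frequency to every other, and the total power grows with the band. Each channel added to a wavelength division multiplexed (WDM) system disturbs all those already present.

Mitra and Stark [2] estimated this disturbance by replacing the other channels with a random potential. They then bounded the mutual information from below by that of a Gaussian pair with the same second moments. For $n_c$ adjacent channels of width $B$, each with signal power $I$ and noise power $I_n$, the resulting spectral efficiency is

$$
\mathcal C_{MS}=\ln\left(1+\frac{e^{-(I/I_0)^2}I}{I_n+(1-e^{-(I/I_0)^2})I}\right),\qquad
I_0^2=\frac{\pi|\beta|B^2}{4\gamma^2L_{\rm eff}\ln n_c}. \tag{1}
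$$

Here $\beta$ is the dispersion, $\gamma$ the nonlinear coefficient and $L_{\rm eff}$ an effective length. We have used the numerical constant given by Theorem 2 below; the $I_0$ of [2] is asymptotically twice as large. Since $\mathcal C_{MS}\le I_0/I_n$ for every $I$, the whole curve sinks to zero as $n_c\to\infty$. The same logarithm appears in the Gaussian noise model used in system design [3].

Such estimates are known to be improvable [4]. Much of the interference between channels is a slowly varying rotation of phase and polarisation, and tracking it raises the rate [5–7]. These gains have been obtained from first-order models, or by simulating a few channels. Rigorous multi-user results concern simplified propagation laws [8, 9]. For the full nonlinear equation on finitely many modes, the linear capacity is an upper bound [10]. We know of no earlier lower bound for that equation which is uniform in the number of channels. Perturbation theory does not directly supply one, because the variance of its first correction already diverges like $\ln n_c$.

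Our model is the finite-mode equation of [10], with lumped noise. The field $E(t,z)$ has $n_p$ complex components: $n_p=1$ gives the scalar equation, and $n_p=2$ the Manakov equation for two polarisations. It is periodic in $t$ with period $T$, and its spectrum lies in a window of width $W=n_cB$. The link has $n_s$ sections of length $L$, in each of which

$$
i\partial_zE=\frac\beta2\,\partial_t^2E-\gamma\,\Gamma(z/L)\,\Pi\big(|E|^2E\big),\qquad \beta\ne0,\quad\gamma>0. \tag{2}
$$

The projection $\Pi$ onto the window idealises a fiber that transmits nothing outside it. The positive function $\Gamma\in C^1[0,1]$ is the power profile produced by loss and gain. After each section, independent white Gaussian noise is added in the window, with power $I_n/n_s$ per channel and component. Self phase modulation, cross phase modulation, four wave mixing within the window, and the mixing of signal with noise are all retained.

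User $j$ sends an independent white Gaussian signal $X_j$ in channel $j$, with power $I$ per component. Its receiver sees only the output $Y_j$ in that channel. With $\mathcal I$ denoting mutual information, put

$$
\mathcal C_j=\liminf_{T\to\infty}\frac{\mathcal I(X_j;Y_j)}{n_pBT}.
$$

Random coding over successive frames achieves these spectral efficiencies simultaneously, with each receiver treating the other signals as noise [11].

We assume $B\ge B_0=(2\pi^2|\beta|L)^{-1/2}$, which is about 5 GHz for 100 km of standard fiber, and let $T$ run through multiples of $\lfloor B/B_0\rfloor/B$. A channel is *$\eta$-interior* if it lies at least $\eta W$ from both edges of the window.

**Theorem 1.** *For every $\eta\in(0,\frac12)$ there is a constant $c_*>0$, depending only on $\eta$, $n_p$, $n_s$ and $\Gamma$, with the following property. In the model (2) with $B\ge B_0$, for every $n_c$ and all $I,I_n>0$, each $\eta$-interior channel satisfies*

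$$
\mathcal C_j\ \ge\ \ln\frac{I+I_n}{I_n+(I+I_n)^3/I_*^2}-\eta,\qquad I_*=c_*\frac B\gamma\sqrt{\frac{|\beta|}{L}}. \tag{3}
$$

The scale $I_*$ depends on $B$, $\gamma$, $\beta$ and $L$ as $I_0$ does, but the number of channels has disappeared. If $I_n<I_*$, the choice $I+I_n=(I_*^2I_n)^{1/3}$ gives every interior user at least $\frac23\ln(I_*/I_n)-\ln2-\eta$, however wide the window.

In the other direction, each section conserves energy and phase-space volume. The entropy power argument of [10] then bounds the total rate by $n_pW\ln(1+I/I_n)$, even with joint processing of all channels. Hence the sum capacity is of exact order $W$ whenever the right side of (3) is positive. This holds, for example, with $\eta=0.1$ and $I_n\le I\le I_*/4$.

One might suspect that the difference between (1) and (3) comes from the random potential approximation. The next result shows that it comes from the use of second moments. Define $\mathcal C_j^G$ in the same way as $\mathcal C_j$, but with $(X_j,Y_j)$ replaced by a jointly Gaussian pair having the same second moments.

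**Theorem 2.** *In the model (2), let $n_p=n_s=1$, so that the noise is added at the receiver as in [2], and put $L_{\rm eff}=L\int_0^1\Gamma^2$. Fix $\eta$, $B\ge B_0$, $\beta$, $L$, $\Gamma$, $I$ and $I_n$. Let $n_c\to\infty$ and $\gamma\to0$ so that $I_0$ in (1) stays fixed. Then, uniformly over $\eta$-interior channels,*

$$
\mathcal C_j^G\to\mathcal C_{MS},\qquad \mathcal C_j\to\ln(1+I/I_n).
$$

Thus the Mitra–Stark formula, with its peak and decline, is asymptotically exact for the quantity it was designed to compute. In the same limit the nonlinearity costs no information at all.

The mechanism is as follows. Take $m+1$ consecutive samples of a narrow sub-band, remove the dispersion, and arrange the inputs and outputs as $n_p\times(m+1)$ matrices $X$ and $Y$. We prove that

$$
Y=U(X+Z)+\Delta. \tag{4}
$$

Here $Z$ is Gaussian noise of the same strength as in the linear link, $U$ is one random unitary matrix common to all the samples, and $\Delta$ is bounded independently of $n_c$. The divergent part of the interference is contained in $U$. Averaging over $U$ destroys the correlation between input and output. A receiver that compares neighbouring samples is unaffected by it.

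This physical picture is that of [5–7]. The work here is to establish it beyond perturbation theory and uniformly in $W$. We correct each sample by a polynomial in the field, so that apart from the rotation it changes slowly along the fiber. The field is exactly white and Gaussian at every $z$, so the rate of change can be estimated without solving (2).

Several ingredients have precedents. Approximate invariants were estimated under an invariant measure in [12]. Repeated elimination of oscillating terms with growing thresholds is used in [13]. Gubinelli and Perkowski [14] correct observables in Gaussian Fock space for the stochastic Burgers equation. The Fock form of the scalar Schrödinger generator appears in recent work on white-noise data on a circle of fixed length [15]. Here the limit $T\to\infty$ is taken first, which admits the arbitrarily slow beats responsible for $\ln n_c$.

The results have definite limits. The constant $c_*$ given by the proof is too small for design purposes, and we do not track its dependence on $n_s$. The proof uses both the projection $\Pi$ and the flat loading of the window. Raman scattering and higher-order dispersion are absent from (2). Finally, (3) says nothing about powers above $I_*$.

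## Methods

### Normalisation and invariance of the Gaussian law

By complex conjugation we may take $\beta>0$, allowing either sign of $\gamma$. Divide each channel into $\lfloor B/B_0\rfloor$ equal sub-bands, and fix a sub-band of an $\eta$-interior channel. Measure distance in units of $L$, time in units of $1/B_0$, and frequency from the lower end of the sub-band.

The sub-band becomes $[0,b)$ with $1\le b<2$. The window becomes $\Lambda=[-N_-,N_+)$, of length $N=W/B_0$, with $N_\pm\ge\eta N$. An integral over a frequency means $T^{-1}$ times the sum over modes.

Equation (2) is a finite Hamiltonian system conserving $\int|E|^2dt$, so it preserves every white Gaussian law. Throughout a given section the field is therefore white and Gaussian, with some power $J'\le J=I+I_n$ per channel and component. Scale its Fourier amplitudes so that $\mathbb E\,a(\xi)a(\xi')^*=T\delta_{\xi\xi'}\mathbf 1$, and set

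$$
H(w,y)=\big(a(y)^*a(w)\big)\mathbf 1+a(w)a(y)^*.
$$

Pass to the frame moving with the sub-band and remove a deterministic overall phase. Then (2) reads

$$
\partial_za(\xi)=i\xi^2a(\xi)+ig(z)\iint_{|p|\le|q|}{:}H(\xi+q,\xi+p+q)\,a(\xi+p){:}\;dp\,dq. \tag{5}
$$

Colons denote Wick ordering, all frequencies lie in $\Lambda$, and the boundary $|p|=|q|$ has weight $\frac12$. The coupling is $g=\gamma LB_0(J'/B)\Gamma$. Thus

$$
\bar g:=\sup_z(|g|+|g'|)\le C_\Gamma\frac{J|\gamma|}{B}\sqrt{L/|\beta|}. \tag{6}
$$

### Polynomial observables

A *kernel* $f(\xi_1,\dots,\xi_n)$ is supported in $\Lambda^n$. Its arguments, called *legs*, carry signs $\epsilon_j=\pm1$. Its values are multilinear maps $f[u_1,\dots,u_n]$ from $\mathbb C^{n_p}$ to $\mathbb C$ (type $\kappa=0$) or to $\mathbb C^{n_p}$ (type $\kappa=1$), measured in the Hilbert–Schmidt norm.

We require equivariance: applying a unitary $U$ to the positive arguments and $\bar U$ to the negative ones multiplies the value by $U^\kappa$. Differentiation and complex linearity give, for every matrix $H$,

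$$
\sum_j\epsilon_jf[\dots,H_ju_j,\dots]=\kappa Hf[u_1,\dots,u_n], \tag{7}
$$

where $H_j=H$ for a positive leg and $H_j=H^{\mathsf T}$ for a negative one.

With $a^+=a$ and $a^-=\bar a$, define

$$
[f]=\int{:}f(\xi)[a^{\epsilon_1}(\xi_1),\dots,a^{\epsilon_n}(\xi_n)]{:}\,d\xi,\qquad
\Phi=\sum_j\epsilon_j\xi_j^2,\qquad\langle\Phi\rangle=1+|\Phi|.
$$

We write $\|\cdot\|$ for the $L^2$ norm of a kernel and $\|\cdot\|_4$ for the $L^4$ norm of a random variable. The Wick isometry and Gaussian hypercontractivity [16] give

$$
\|[f]\|_4\le C\,3^{n/2}\sqrt{n!}\,\|f\|. \tag{8}
$$

Let $|f|_{BV}$ be $\sup|f|$ plus the supremum of the total variation of $f$ along coordinate lines. Unless stated otherwise, constants $C$ depend only on $n_p$ and $\eta$.

Along (5), the derivative of $[f]$ is $\mathcal L_0[f]+g\mathcal A[f]$, where $\mathcal L_0[f]=[i\Phi f]$ and $\mathcal A$ is the Poisson bracket with a Wick-ordered quartic vertex. Expand this bracket by Wick's theorem. A diagram joining the vertex to $m_+$ positive and $m_-$ negative legs of $f$ has coefficient $i(m_+-m_-)$, since any of the joined legs may be the differentiated one. Diagrams with $m_+=m_-$ therefore cancel. Three operations remain.

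* **Splitting.** A leg $\xi$ of sign $\epsilon$ becomes two legs $x=\xi+p$, $w=\xi+q$ of sign $\epsilon$ and a leg $y=\xi+p+q$ of sign $-\epsilon$, with $|p|\le|q|$, as in (5) or its conjugate. This changes $\Phi$ by $-2\epsilon pq$.
* **Scattering.** Two legs of equal sign become $x,w$, and $f$ becomes $\int f(\zeta,x+w-\zeta,\dots)\,d\zeta$.
* **Merging.** Three legs of signs $\epsilon,\epsilon,-\epsilon$ become one leg $\zeta$, and $f$ becomes $\iint f(\zeta+p,\zeta+q,\zeta+p+q,\dots)\,dp\,dq$.

Each operation restricts the new legs to $\Lambda$. It also applies to the component indices a fixed map, of norm at most $C$, which preserves equivariance.

For $Q\ge4$ let $\mathcal S(Q)=\{(c,\sigma):|c|>Q,\ |\sigma|\le|c|^{-3/5}\}$. The slow potential due to distant frequencies is the Hermitian matrix

$$
\rho=\iint_{\mathcal S(Q_0)}{:}H(c-\sigma/2,\,c+\sigma/2){:}\;dc\,d\sigma,
$$

where $Q_0$ is chosen below. The product $\rho[f]$ consists of a Wick product, single contractions and double contractions. Let $\mathcal D[f]$ be the sum of the merging terms of $\mathcal A[f]$ and the double contractions of $-i\kappa\rho[f]$. We write $\|\mathcal Df\|$ for the sum of the norms of their kernels.

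For fixed $N$ we use finitely many kernels. They arise from explicit, bounded, piecewise continuous ones by these operations, by polynomial cutoffs, and by division by $\Phi$ where $|\Phi|\ge1$. Each squared norm is then a Riemann sum of a bounded, compactly supported, almost everywhere continuous function. All algebraic identities below hold at finite $T$. All estimates refer to the limit superior as $T\to\infty$ at fixed $N$, so that kernel norms may be computed with Lebesgue measure.

We need three elementary bounds. Uniformly in $s$,

$$
\operatorname{area}\{|p|,|q|\le Q:\ s\le2pq\le s+1\}\le C\ln Q. \tag{9}
$$

Hence $\iint_{|p|,|q|\le6Q}\langle s-2pq\rangle^{-1}dp\,dq\le C\ln^2Q$. If all legs of $f$ are bounded by $3Q$, Cauchy–Schwarz in $(p,q)$, or in $(c,\sigma)$, gives

$$
\|\mathcal Df\|\le Cn^3\ln Q\,\|\langle\Phi\rangle^{1/2}f\|. \tag{10}
$$

Similarly, since $\sup_s\int\langle s+\zeta^2\rangle^{-2/3}d\zeta<\infty$,

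$$
\Big\|\int f(\zeta,\,\cdot-\zeta,\dots)\,d\zeta\Big\|\le C\|\langle\Phi\rangle^{1/3}f\|. \tag{11}
$$

### Construction of slowly varying observables

Put $R_k=\exp(\exp k^2)$. A kernel has *level $k$* if it has at most $2k$ legs and is supported where they are all bounded by $3R_k$. For such a kernel let

$$
\|f\|_{(k)}=e^{k^3}\|\langle\Phi\rangle^{1/3}f\|+R_k^{-1}|f|_{BV}.
$$

**Proposition.** *There are $k_*$ and $C$, depending only on $n_p$ and $\eta$, with the following property. Let $k_0\ge k_*$, and if $\kappa=1$ take $Q_0=R_{k_0}$. To each kernel $f$ of level $k_0$ one can assign finitely many polynomials $F_l,G_l$, $l\ge1$, depending linearly on $f$, such that for all real $g$*

$$
(\mathcal L_0+g\mathcal A-i\kappa g\rho)\Big([f]+\sum_lg^lF_l\Big)=\mathcal L_0[f]+g\mathcal D[f]+\sum_lg^lG_l, \tag{12}
$$

*and*

$$
\sum_ll\,\big(\|F_l\|_4+\|G_l\|_4\big)\le C\|f\|_{(k_0)}.
$$

*Proof.* Let $f$ have level $k\ge k_0$ and $\|f\|_{(k)}\le1$. Put

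$$
\delta=e^{-k^3},\qquad R=3R_k,\qquad Q=R_{k+1},
$$

and let $\lesssim$ hide a factor $e^{Ck^2}$. Then $\ln Q\lesssim1$. Also $Q=R_k^{\exp(2k+1)}$, so for large $k$ any fixed positive power of $Q$ exceeds $R^{3k}\delta^{-2}$.

We shall construct, linearly in $f$, a decomposition

$$
(\mathcal A-i\kappa\rho)[f]=\mathcal D[f]-\sum_{f'}\mathcal L_0[f']+\text{remainder} \tag{13}
$$

with three properties.

1. Each *child* $f'$ has a level $k'>k$ and satisfies $\|f'\|_{(k')}\le1$. There are at most $Ck^2$ children at each level.
2. The kernels of the remainder have total norm $\lesssim\delta$.
3. The kernels of $\sum_{f'}\mathcal D[f']$ can be grouped so that their total norm is $\lesssim\delta$.

Each child will be $-K/(i\Phi)$, where $K$ is a term on the left of (13) restricted to a set on which $|\Phi|\ge1$. That set is defined by boundedly many polynomial inequalities of bounded degree, so it meets each coordinate line in boundedly many intervals. Hence $|f'|_{BV}\le CR|f|_{BV}\le R_{k'}/2$, the factor $R$ coming from the scattering integral. For property 1 it remains to check the weighted $L^2$ norms.

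*Single contractions with $\rho$.* These move one leg by at most 1 and integrate over the displacement. Each has norm at most $C\delta$ and goes into the remainder.

*Near terms.* These are the splittings with $|q|\le Q$, the scatterings with $|x-w|\le Q$, and the Wick product with the part of $\rho$ where $|c|\le Q$. By (9) and (11), each such kernel $K$ satisfies

$$
\|K\,1_{s\le\Phi\le s+1}\|^2\le C\delta^2\ln Q\qquad\text{for all }s.
$$

For scattering we have used that, at fixed $x+w$ and fixed other legs, the admissible values of $x-w$ have bounded measure.

The part with $|\Phi|\le e^{30k^2}$ has norm $\lesssim\delta$ and goes into the remainder. The other part defines a child of level $k+1$. Summing over unit intervals of $\Phi$ gives

$$
\|\langle\Phi\rangle^{1/3}f'\|\le C\delta\sqrt{\ln Q}\,e^{-5k^2}\le\tfrac12e^{-(k+1)^3}.
$$

Since $|\Phi|\le CkQ^2$, we also have $\|\langle\Phi\rangle^{1/2}f'\|\lesssim\delta$. By (10), $\|\mathcal Df'\|\lesssim\delta$.

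*Distant slow terms.* These are the splittings with $|q|>Q$ and $|p|\le|q|^{-3/5}$, together with the Wick product with the part of $\rho$ where $|c|>Q$. They are not bounded separately as $N\to\infty$, but their sum is.

When leg $j$ splits, keep $x$ in position $j$. Write the positive and negative legs of the pair $w,y$ as $c-\sigma/2$ and $c+\sigma/2$. The term is then

$$
i\epsilon_j\,f(\dots,\xi_j-\epsilon_j\sigma,\dots)[\dots,H_ju_j,\dots]\;1_{\mathcal S(Q)}(q,\sigma),\qquad|q-c|\le R+1,
$$

with $H=H(c-\sigma/2,c+\sigma/2)$. The term from $\rho$ is $-i\kappa Hf\,1_{\mathcal S(Q)}(c,\sigma)$. All terms carry the same restriction of their legs to $\Lambda$.

If we replace $q$ by $c$ in the indicator and then omit the shift by $\sigma$, the sum vanishes by (7).

The first replacement matters only if $|\sigma|\le Q^{-3/5}$ and $|c|$ is within $R+1$ of $Q$ or of $|\sigma|^{-3/5}$. Its error has squared norm at most $CRQ^{-3/5}\delta^2$.

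For the second, shifting one leg by $\sigma$ changes $f$ by a kernel of squared norm at most $2|\sigma|\,|f|_{BV}^2(2R)^{2k-1}\le|\sigma|R^{3k}$. The integral of this over $\mathcal S(Q)$ is at most $CR^{3k}Q^{-1/5}$.

The sum of the distant slow terms thus has norm $\lesssim\delta$ and goes into the remainder.

*Distant fast terms.* What is left consists of the scatterings with $|x-w|>Q$ and the splittings on

$$
\mathcal G=\{|q|>Q,\ |q|^{-3/5}<|p|\le|q|\}.
$$

Let $\Phi_f$ be the phase of the parent, so that $|\Phi_f|\le2kR^2$. Then $|\Phi|\ge(x-w)^2/4$ in the first case and $|\Phi|\ge|pq|$ in the second.

For $k'\ge k+2$, the part where $|x-w|$, respectively $|q|$, lies in $(R_{k'-1},R_{k'}]$ defines a child of level $k'$. For scattering, (11) gives

$$
\|\langle\Phi\rangle^{1/2}f'\|\le C\delta R_{k'-1}^{-1/2}.
$$

This proves property 1 and, by (10) summed over $k'$, property 3. For splitting,

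$$
\|\langle\Phi\rangle^{1/3}f'\|^2\le C\delta^2\iint_{\mathcal G,\ |q|>R_{k'-1}}|pq|^{-4/3}dp\,dq\le C\delta^2R_{k'-1}^{-2/15},
$$

which proves property 1.

*Property 3 for distant fast splittings.* Here (10) is insufficient. Fix the split leg, and now let $f'$ be the sum of these children over all levels. Then $\|f'\|\le C\delta Q^{-1/15}$. Up to the map on indices, $f'=\mu f$ with

$$
\mu=\frac{1_{\mathcal G}\,1_\Lambda(x)1_\Lambda(w)1_\Lambda(y)}{2pq-\epsilon\Phi_f}.
$$

We may suppose $N>Q$, since otherwise $f'=0$. Compare $\mu$ with $\mu_0=1_{\mathcal G}1_\Lambda(q)/(2pq)$. We claim that

$$
\iint\sup|\mu-\mu_0|\,dp\,dq\le C, \tag{14}
$$

where the supremum is over the support of $f$.

Changing the denominator costs at most $CkR^2\iint_{\mathcal G}(pq)^{-2}\le CkR^2Q^{-2/5}$. The window indicators differ only if $q$ is within $R+|p|$ of an end of $\Lambda$, or if $R+|p|\ge\eta N$. Since $N_\pm\ge\eta N$ and $|p|\le|q|\le N$, the integral of $1/|q|$ over these $q$ is at most $C(R+|p|)/N$. Integrating against $dp/|p|$ over $N^{-1}\le|p|\le N$ gives $C(1+R\ln N/N)\le C$. This proves (14).

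Call $x,w,y$ the new legs of $f'$ and the others old. There are four cases.

(a) *A double contraction with $\rho$.* If it involves an old leg, the integration region has area at most $CR$. It cannot involve $x$ and $y$, which differ by $q$. If it involves $w$ and $y$, then $|\sigma|\le1$ and $|c|\le|\sigma|^{-3/5}<|c|+R+1$, so the area is again at most $CR$. By Cauchy–Schwarz the norm is at most $C\sqrt R\,\|f'\|\le\delta$.

(b) *A merging of at least two old legs.* Use two of them as the integration variables. The norm is at most $CR\|f'\|\le\delta$.

(c) *A merging of the three new legs.* The result is $f\iint\mu\,dp\,dq$. Since $\mu_0$ is odd in $p$, (14) bounds its norm by $C\delta$.

(d) *A merging of one old and two new legs.* The surviving new leg is $\xi+s$, where $s$ is $q$, $p+q$ or $p$. The result has the form $\int m_s\,(f\circ A_s)\,ds$. Here $m_s$ is the integral of $\mu$ along a line of constant $s$, and $A_s$ is a measure-preserving affine map of the legs.

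For $s=q$ and for $s=p+q$, the bound $|\mu|\le1_{\mathcal G}/|pq|$ gives

$$
|m_s|\le C\,\frac{\ln(Q+|s|)}{Q+|s|}.
$$

At fixed output legs, only an interval of $s$ of length $2R$ contributes. Cauchy–Schwarz bounds the norm by $C\delta\sqrt{R/Q}\,\ln Q\le\delta$.

For $s=p$, the map $A_p$ translates two legs by $-p$ and $\pm p$. By Minkowski's inequality and (14), the part $\mu-\mu_0$ contributes at most $C\delta$. In the part $\mu_0$, the values $q$ and $-q$ cancel unless $|q|$ lies between $N_-$ and $N_+$. For each remaining $q$, the integral

$$
\int_{|q|^{-3/5}<|p|\le|q|}f\circ A_p\,\frac{dp}p
$$

is a truncated Hilbert transform in a fixed direction. Its Fourier multiplier is uniformly bounded, so its norm is at most $C\delta$. The integral of $1/|q|$ over the remaining $q$ is at most $\ln(1/\eta)$. This completes property 3.

*Iteration.* Apply (13) to the given kernel, normalised to $\|f\|_{(k_0)}=1$, then to its children, and so on. The process stops, because a kernel of level $k$ has no children once $R_{k+1}>N$ and $e^{30k^2}>(2k+2)N^2$.

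Let $F_l$ be the sum of $[f']$ over generation $l$. Multiplying (13) by $g^{l+1}$ in generation $l$ and adding gives (12). The $G_l$ collect the remainders and the terms $\mathcal D[f']$.

Levels increase strictly along a line of descent. There are therefore at most $2^k(Ck^2)^k$ kernels of level $k$, each of generation at most $k$. By properties 1–3 and (8), the required sum is at most $\sum_ke^{Ck^2-k^3}\le C$. ∎

Now let $\bar g\le1$, and let $f(z)$ be a family of kernels of level $k_0$, continuously differentiable in $z$. Define the unitary $U(z)$ by $U'=i\kappa g\,\rho(a(z))\,U$ and $U(0)=\mathbf 1$. Differentiate $U^{-1}([f]+\sum g^lF_l)$ along the solution, using (12), and integrate. Because $a(z)$ has the same law for all $z$, we obtain

$$
\Big\|\,U^{-1}[f]\Big|_{z=0}^{z=1}-\int_0^1U^{-1}\big([\partial_zf+i\Phi f]+g\mathcal D[f]\big)\,dz\,\Big\|_4
\le C\bar g\,\sup_z\big(\|f\|_{(k_0)}+\|\partial_zf\|_{(k_0)}\big). \tag{15}
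$$

### Derivation of the rate bound (Theorem 1)

Fix $m\ge n_p+2$ with $\ln\frac{m+1}{m-n_p}\le\eta$. Constants may now also depend on $n_s$ and $\Gamma$. In section $s$, the $t$-th sample of the sub-band, with dispersion removed, is $\sqrt{J'}\,[f_t]$, where

$$
f_t(z,\xi)=b^{-1/2}\,1_{[0,b)}(\xi)\,e^{2\pi i\xi t/b-i\xi^2(s-1+z)}\,\mathbf 1. \tag{16}
$$

At each $z$, the samples $t=0,\dots,bT-1$ are independent Gaussian vectors and determine the field in the sub-band.

The kernel (16) has one leg and type $\kappa=1$. It satisfies $\partial_zf_t+i\Phi f_t=0$ and $\mathcal D[f_t]=0$. Let $X^{(s)}$ be the matrix of samples $0,\dots,m$ at the entrance of section $s$. With $k_0=k_*$, (15) gives

$$
X^{(s+1)}=U_sX^{(s)}+\Delta_s+Z_s,\qquad\|\Delta_s\|_4\le C\sqrt J\,\bar g,
$$

where $Z_s$ is the added noise. If $\bar g>1$, the same bound holds trivially with $U_s=\mathbf 1$.

The matrices $U_1,\dots,U_s$ are determined before $Z_s$ is added. Hence $(U_s\cdots U_1)^{-1}Z_s$ is again white Gaussian noise, independent of everything earlier. Composing the sections gives (4). The matrix $Z$ is independent of $X$ and has independent entries of variance $I_n$. By (6),

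$$
\|\Delta\|_4^2\le CJ^3\frac{\gamma^2L}{|\beta|B^2}.
$$

Write $X=(X',x)$, where $x$ is the last column, and define

$$
\alpha=\begin{pmatrix}-X'^*(X'X'^*)^{-1}x\\1\end{pmatrix},\qquad\text{so that}\quad X\alpha=0.
$$

The quantity $|\alpha|^2-1=x^*(X'X'^*)^{-1}x$ is distributed as a ratio of independent gamma variables with shapes $n_p$ and $m-n_p+1$. Thus $\mathbb E|\alpha|^2=m/(m-n_p)$ and $\mathbb E|\alpha|^4<\infty$. Since $Y\alpha=UZ\alpha+\Delta\alpha$,

$$
\mathbb E|Y\alpha|^2\le\Big(1+\frac1m\Big)\frac{n_pI_n\,m}{m-n_p}+(m+1)\|\Delta\|_4^2\|\alpha\|_4^2
\le n_p\,\frac{m+1}{m-n_p}\Big(I_n+\frac{J^3}{I_*^2}\Big),
$$

provided $c_*$ is small enough.

Now $Y\alpha$ is the last output sample minus a function of the input and the previous $m$ outputs. By invariance under time translation, the same prediction error is attained for every $t\ge m$. The Gaussian maximum entropy bound shows that each such sample, given the sub-band input and the earlier outputs, has differential entropy at most

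$$
n_p\ln\Big(\pi e\,\frac{m+1}{m-n_p}\big(I_n+J^3/I_*^2\big)\Big).
$$

Without conditioning, the output samples are independent, with entropy $n_p\ln(\pi eJ)$ each. The first $m$ samples contribute nonnegatively to the mutual information. The chain rule and the limit $T\to\infty$ give (3) for the sub-band.

The sub-bands have independent inputs, so the mutual information of a channel is at least the sum of theirs. This proves Theorem 1. ∎

### Derivation of the wideband limit (Theorem 2)

As $\gamma\to0$ we have $I_*\to\infty$. Theorem 1, applied with arbitrarily small $\eta$, gives $\liminf\mathcal C_j\ge\ln(1+I/I_n)$. The reverse inequality holds because the conditional entropy of the output is at least that of the added noise. It remains to compute the second moments.

Now $n_p=1$ and $\bar g=O((\ln N)^{-1/2})$. Choose

$$
k_0=\lfloor(\ln\ln N)^{1/4}\rfloor,\qquad Q_0=R_{k_0},
$$

and let $k_1$ be the least integer with $R_{k_1}\ge N^{10}$. Then $k_1^2\sim\ln\ln N$, and

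$$
e^{k_0^3}\bar g\to0,\qquad\ln Q_0=o(\ln N),\qquad e^{k_1^3}\ln N=Q_0^{o(1)}. \tag{17}
$$

Let $x_0$ and $y_0$ be the values of $[f_0]$, from (16), at $z=0$ and $z=1$, before the noise is added. By (15),

$$
\|y_0-e^{i\theta}x_0\|_4\to0,\qquad\theta=\int_0^1g(z)\,\rho(a(z))\,dz. \tag{18}
$$

We next show that $\theta$ may be evaluated along the linear flow. We use the following consequence of (15) at level $k_1$, for kernels $f(z)$ of type $\kappa=0$ with at most four legs:

$$
\sup_z\big(\|f\|_{(k_1)}+\|\partial_zf\|_{(k_1)}+\|\mathcal Df\|\big)\to0
\quad\Longrightarrow\quad\Big\|\int_0^1[i\Phi f]\,dz\Big\|_4\to0. \tag{19}
$$

The kernel of $\rho$ is $2\cdot1_{\mathcal S(Q_0)}$, restricted to $\Lambda^2$, and its phase is $\Phi=-2c\sigma$. Split it as $\rho_<+\rho_>$ at $|\Phi|=M:=Q_0^{1/100}$. By (9),

$$
\|\langle\Phi\rangle^{1/3}\rho_>/\Phi\|\le CM^{-1/6}\sqrt{\ln N}.
$$

So (17) and (19), with $f=g\rho_>/(i\Phi)$, show that $\rho_>$ contributes $o(1)$ to $\theta$.

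For the other part put

$$
\varphi(z)=\rho_<\int_z^1g(z')e^{i\Phi(z'-z)}dz',\qquad\text{so that}\qquad
\frac d{dz}[\varphi]=-g[\rho_<]+g\mathcal A[\varphi]. \tag{20}
$$

Write $\varphi=\varphi_\sigma(c)$. It vanishes unless $|\sigma|\le M/Q_0$ and $|c|\le\min(N,M/|\sigma|)$. Its supremum and its variation in $c$ are at most $CM^2$, as is $|\varphi|_{BV}$. The same is true of $\partial_z\varphi$, so the estimates that follow also apply to $z$-derivatives. From here on, $\lesssim$ hides a factor $M^4$.

Only splitting acts on $\varphi$. Thus $\mathcal A[\varphi]=[K]$, with positive legs $x,w$ and negative legs $y,v$ in $\Lambda$, where $\sigma=y+v-x-w$ and

$$
K=\tfrac i2\big\{\varphi_\sigma(y-\tfrac\sigma2)+\varphi_\sigma(v-\tfrac\sigma2)-\varphi_\sigma(x+\tfrac\sigma2)-\varphi_\sigma(w+\tfrac\sigma2)\big\}.
$$

Let $P=\sqrt{Q_0}$. Let $\Omega$ be the set where each positive leg is farther than $P$ from each negative leg. Write $K=K_0+K_1$, where

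$$
K_0=\tfrac i2\{\varphi_\sigma(y)+\varphi_\sigma(v)-\varphi_\sigma(x)-\varphi_\sigma(w)\}\,1_\Omega\quad\text{on }\Lambda^4.
$$

Put $\chi=-K1_{|\Phi|\ge1}/(i\Phi)$, and split it correspondingly as $\chi_0+\chi_1$. Note that $|\chi|_{BV}\le CM^2$.

*The part $K_1$.* Let $\omega_\sigma(c)$ be the variation of $\varphi_\sigma$ on $[c-2P,c+2P]$. Then $\|\omega\|^2\le CM^5P/Q_0$. Off $\Omega$, the legs form two pairs of opposite sign, each within distance $P+1$. On $\Omega$, only the shifts by $\sigma/2$ contribute to $K_1$. In both cases $|K_1|$ is at most the sum of $\omega_\sigma$ over the four legs.

By (9), $K_1$ has norm at most $C\sqrt{\ln N}\,\|\omega\|$ on each unit interval of $\Phi$. With (10) this gives

$$
\|K_11_{|\Phi|<1}\|+\|\langle\Phi\rangle^{1/2}\chi_1\|+\|\mathcal D\chi_1\|\lesssim Q_0^{-1/4}.
$$

*The part $K_0$.* Put $\xi'=\xi+\sigma$. The two kinds of merging have opposite coefficients. Hence, on $\Lambda^2$, the combined kernel of $\mathcal D[\chi_0]$ is a constant times

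$$
\iint\big\{\chi_0(\xi+p,\xi+q;\,\xi+p+q,\xi')-\chi_0(\xi'+p+q,\xi;\,\xi'+p,\xi'+q)\big\}\,dp\,dq. \tag{21}
$$

Wherever either term is nonzero we have $|p|,|q|>P$, and some leg is bounded by $M/|\sigma|$. Therefore $|\xi^2-\xi'^2|\le C\big(M+|\sigma|\max(|p|,|q|)\big)$. It follows that

$$
\Phi=\mp2pq\,\big(1+O(M/Q_0)\big)
$$

in the first and second term respectively. In particular $|\Phi|\ge Q_0$ on the support of $K_0$. Since $\|\varphi\|^2\le CM^5\ln N$, (9) gives $\|\langle\Phi\rangle^{1/3}\chi_0\|\lesssim Q_0^{-1/6}$.

For fixed $p,q,\sigma$ define

$$
\Theta(\xi)=\big\{\varphi_\sigma(\xi)+\varphi_\sigma(\xi+p+q)-\varphi_\sigma(\xi+p)-\varphi_\sigma(\xi+q)\big\}\,1_{\{\xi+p,\ \xi+q,\ \xi+p+q\in\Lambda\}}.
$$

On $P<|p|,|q|\le N$, the integrand of (21) equals $(\Theta(\xi)-\Theta(\xi+\sigma))/(4pq)$, apart from three errors:

* the exchange of $\varphi_\sigma(\xi)$ with $\varphi_\sigma(\xi+\sigma)$;
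* the relative error $O(M/Q_0)$ in $1/\Phi$;
* the strips where $|p|$ or $|q|$ lies in $(P,P+1]$, on which $1_\Omega$ may vanish.

Both $\Theta$ and $\varphi_\sigma$ have supremum and variation at most $CM^2$. A shift by $\sigma$ therefore changes them by at most $CM^3/Q_0$ in $L^2(d\xi\,d\sigma)$. The integral of $1/|pq|$ is at most $C\ln^2N$ over the whole region, and at most $C\ln N/P$ over the strips. By Minkowski's inequality, (21) has norm $\lesssim Q_0^{-1/2}$. Since $\mathcal D$ enters (15) only through the polynomial $\mathcal D[f]$, this bound on the combined kernel suffices in (19).

*The phase.* By (17), we may now apply (19) to $f=g\chi$. Since $K=-i\Phi\chi+K_11_{|\Phi|<1}$, we get $\int_0^1g\,\mathcal A[\varphi]\,dz\to0$ in $L^4$. Integrating (20) gives

$$
\|\theta-\theta_0\|_4\to0,\qquad\theta_0=[\varphi(0)](a(0)).
$$

The variable $\theta_0$ is a centred Hermitian quadratic form in the input modes outside the sub-band. Diagonalising it gives $\theta_0=\sum_i\lambda_i(|\zeta_i|^2-1)$, with independent standard complex Gaussians $\zeta_i$. Schur's test gives $\max|\lambda_i|\le C\bar gM/Q_0\to0$.

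Substitute $\Phi=-2c\sigma$, and use Plancherel's theorem and (17). This yields

$$
\sum_i\lambda_i^2=\|\varphi(0)\|^2\sim8\pi\ln N\int_0^1g^2\,dz\sim\frac{4\gamma^2I^2L_{\rm eff}\ln n_c}{\pi|\beta|B^2}=\Big(\frac I{I_0}\Big)^2.
$$

Consequently

$$
\mathbb Ee^{i\theta_0}=\prod_i\frac{e^{-i\lambda_i}}{1-i\lambda_i}\ \longrightarrow\ e^{-(I/I_0)^2/2}.
$$

*The second moments.* By invariance under time translations and phase rotations, an output mode is correlated only with the same input mode, and all pseudo-covariances vanish. Let $r(\xi)$ be the correlation coefficient before the noise is added, with deterministic phases removed.

By (18), $y_0-e^{i\theta_0}x_0\to0$ in $L^2$. Project this relation onto the linear span of the input modes in the sub-band. Since $\theta_0$ is independent of those modes,

$$
\frac1b\int_0^b\big|r(\xi)-\mathbb Ee^{i\theta_0}\big|^2d\xi\to0.
$$

For a jointly Gaussian pair, mode $\xi$ carries mutual information

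$$
-\ln\Big(1-|r(\xi)|^2\frac I{I+I_n}\Big),
$$

which is a Lipschitz function of $|r|\in[0,1]$. Its average over each sub-band therefore tends to its value at $|r|^2=e^{-(I/I_0)^2}$, which is $\mathcal C_{MS}$. The position of the channel entered only through $N_\pm\ge\eta N$, so the convergence is uniform. This proves Theorem 2. ∎
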